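# Separating Reciprocity from Unobserved Affinity in Dyadic Network Formation Models with Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents may link to each other because each values being linked back, or because they share an affinity that the researcher does not observe. We ask whether one directed network can tell these explanations apart. We add a symmetric pair effect of unknown distribution to the reciprocal logit model with sender and receiver fixed effects. In dense networks, the common parameters are point identified, and we construct a correctly centered, asymptotically normal estimator that converges at the parametric rate. No excluded covariate or large support is needed. Continuous variation in the fixed effects, over an arbitrarily small rectangle, does the work of an instrument. In sparse networks with $n$ agents and no covariates, reciprocity can be estimated consistently if and only if the average degree grows faster than $n^{1/3}$. A closed-form estimator based on degree assortativity attains this threshold.

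**Keywords:** Dyadic network formation, reciprocity, pair effects, degree heterogeneity, semiparametric identification, sparse networks.

## 1. Introduction

Links in directed networks are returned far more often than independent linking would predict. Structural models attribute the excess to reciprocity: a link is worth more to its sender when the receiver links back. Yan, Li, and Zhang (2026) estimate such a model with sender and receiver fixed effects, and read the high share of mutual pairs in textile trade as support for it.

The same pattern has a second explanation. Any symmetric determinant of links that is missing from the data, such as an old commercial tie between two countries, raises both link probabilities at once. The distinction matters for policy. Under reciprocity, a subsidy to the link from $i$ to $j$ makes the reverse link more likely. Under unobserved affinity, it leaves the reverse link unchanged.

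We ask whether a single network distinguishes the two. With $g_{ij}$ indicating a link from $i$ to $j$, we study the payoff

$$
\mathcal U_{ij}=\underbrace{g_{ij}X_{ij}^\top\beta}_{\text{directed utility}}+\underbrace{g_{ij}g_{ji}Z_{ij}^\top\rho}_{\text{mutual utility}}+\underbrace{g_{ij}(\alpha_i+\gamma_j)}_{\text{degree heterogeneity}}+\underbrace{g_{ij}\mu_{ij}}_{\text{affinity}} .\tag{1.1}
$$

The pair effects $\mu_{ij}=\mu_{ji}$ are independent draws from an unknown distribution. The problem resembles that of separating state dependence from heterogeneity (Heckman, 1981), except that each pair is seen only once. Instruments are also scarce, since covariates such as distance enter both directions.

This paper makes three contributions.

First, we prove identification. The dyad probabilities satisfy differential equations that do not involve the distribution of the pair effect, and one of them gives reciprocity in closed form. The sender and receiver effects supply the variation needed to use these equations, although they are themselves unobserved. When they take only finitely many values, identification can fail.

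Second, we obtain inference at the rate $\sqrt N$, where $N=n(n-1)$, in dense networks with covariates. This is the rate that would be available if the fixed effects and the pair-effect distribution were known. The main step is a lower bound on the information that holds jointly over all nuisance directions.

Third, we find the sparsity level at which the two explanations merge. If the average degree $d$ is $o(n^{1/3})$, any fixed positive reciprocity is asymptotically indistinguishable from pure affinity. Above the threshold, a closed-form estimator is consistent. It attains the minimax rate $(n/d^3)^{1/2}$ for $d\le n^{3/5}$.

**Related literature.** Without pair effects, (1.1) yields the model of Holland and Leinhardt (1981) with covariates. Feng and Leng (2025) estimate it by conditional likelihood, and Yan, Li, and Zhang (2026) by penalized likelihood. Feng, Jin, Tian, and Yan (2026) give a minimax estimator without covariates. In our sparse setting its error is of order $1/d$, so $d\to\infty$ suffices. These papers assign all dependence within a dyad to reciprocity, whereas Hoff (2005) and Dzemski (2019) assign it to correlated Gaussian shocks.

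The closest work is Hoshino (2022), whose static game allows both channels in a dense network. There the shock distribution is parametric, agent-specific covariates are required, and an unknown correlation is identified through a high-level uniqueness condition. Dano, Graham, and Sbai Sassi (2026) separate interaction from unobserved homophily using repeated observations of the network. We know of no earlier result that separates reciprocity from a nonparametric pair effect in one network.

A dyad in our model is formally a choice among bundles of two goods. Gentzkow (2007) separates complementarity from correlated tastes using observed excluded regressors; see also Fox and Lazzati (2017) and Iaria and Wang (2020). Fox, Kim, Ryan, and Bajari (2012) recover mixing moments from derivatives of logit probabilities, and Allen and Rehbeck (2019) use symmetry of cross-derivatives for identification. Gao (2020) uses additive fixed effects to identify an unknown link function. Our identification argument draws on these ideas. Khan and Nekipelov (2018) find zero information for interaction parameters in complete-information games with unknown error distributions. We keep the transitory shocks logistic and find positive information.

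**Outline of the paper.** Section 2 sets out the model and Section 3 defines the estimators. Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

## 2. Network Formation Model with Pair Effects

### 2.1 Payoff Specification and Dyad Probabilities

Let $\theta=(\beta,\rho)$ and $\lambda_i=(\alpha_i,\gamma_i)$, and let $Z_{ij}=Z_{ji}$. The index of a dyad is

$$
z_{ij}(\theta,\lambda)=(a,b,c)=\big(X_{ij}^\top\beta+\alpha_i+\gamma_j,\;X_{ji}^\top\beta+\alpha_j+\gamma_i,\;Z_{ij}^\top\rho\big).
$$

Order the states of $(g_{ij},g_{ji})$ as $00,10,01,11$, and let $Y_{ij}\in\{0,1\}^4$ indicate the realized state. Agents revise links by logit best responses, as in Mele (2017). By Proposition 2.1 of Yan, Li, and Zhang (2026), the stationary probabilities given $\mu_{ij}=\mu$ are

$$
\pi(z;\mu)=\frac{(1,\;e^ay,\;e^by,\;Dy^2)}{1+Sy+Dy^2},\qquad y=e^\mu,\quad S=e^a+e^b,\quad D=e^{a+b+c}.\tag{2.1}
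$$

Let $\mathcal Q$ be the set of distributions on $[-\infty,\infty]$, with (2.1) extended by continuity. Put $P^Q(z)=\int\pi(z;\mu)\,dQ(\mu)$. Covariates and fixed effects are nonrandom, and the dyads are independent with

$$
\mathbb E\,Y_{ij}=p^0_{ij}:=P^{Q_0}(z^0_{ij}),\qquad z^0_{ij}:=z_{ij}(\theta_0,\lambda_0).
$$

We assume $Q_0(\mathbb R)>0$. Translating every $\lambda_i$ by $(v_1,v_2)$ and shifting $Q$ by $-(v_1+v_2)$ leaves the model unchanged. The vector $X_{ij}$ has no constant term, while $Z_{ij}$ may have one.

Without pair effects, the log odds ratio of a dyad equals $c$. For $Q$ on $\mathbb R$ it becomes

$$
\ln\frac{P_{00}P_{11}}{P_{10}P_{01}}=c+\ln\frac{I_0I_2}{I_1^2},\qquad I_r=\int\frac{y^r\,dQ}{1+Sy+Dy^2}.
$$

By the Cauchy–Schwarz inequality, the last term is positive unless $Q$ is degenerate. For Gaussian pair effects it tends to $\operatorname{Var}(\mu)$ as links become rare.

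### 2.2 Restrictions Free of the Pair-Effect Distribution

For a smooth function $F=(F_{00},F_{10},F_{01},F_{11})$ of $z$, define $\mathcal RF=e^b\partial_bF_{10}-e^a\partial_aF_{01}$ and

$$
\begin{aligned}
\mathcal L_0F&=e^bF_{10}-e^aF_{01},\\
\mathcal L_1F&=\partial_b(F_{10}+F_{11})-\partial_a(F_{01}+F_{11}),\\
\mathcal L_2F&=(e^a-e^b)\,\partial_b(F_{10}+F_{11})-(e^c-1)\,\mathcal RF .
\end{aligned}
$$

**Proposition 2.1.** *For every $Q\in\mathcal Q$, the function $P=P^Q$ satisfies*

$$
\mathcal L_0P=\mathcal L_1P=\mathcal L_2P=0,\qquad \mathcal RP=(e^a-e^b)\int\pi_{10}\pi_{01}\,dQ .
$$

*Hence, if $Q(\mathbb R)>0$ and $a\ne b$,*

$$
e^c=1+\frac{(P_{10}-P_{01})\,\partial_b(P_{10}+P_{11})}{P_{01}\,\partial_bP_{10}-P_{10}\,\partial_aP_{01}} .\tag{2.2}
$$

Derivatives of logit probabilities are products of logit probabilities. Local variation in $(a,b)$ therefore reveals the moments that a second, independent observation of each pair would reveal. Formula (2.2) is not yet an identification result, because $a$ and $b$ contain the unobserved fixed effects.

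## 3. Estimators

### 3.1 Dense Networks

Expand (2.1) at $y=0$ as $\sum_{k\ge0}\Pi_k(z)y^k$. We represent perturbations of $Q$ by the linear space

$$
\mathcal F=\operatorname{span}\{\Pi_1,\dots,\Pi_K\},\qquad K=\lceil\ln^2n\rceil .
$$

Assign the dyads to two folds by independent fair coin flips.

*Pilot.* On the first fold, let $(\tilde\theta,\tilde\lambda,\tilde Q)$ minimize $\sum|Y_{ij}-P^Q(z_{ij}(\theta,\lambda))|^2$ over $\Theta\times\Lambda_*^n\times\mathcal Q$. Here $\Theta$ and $\Lambda_*$ are compact, so a minimizer exists for every network. Write $\tilde z_{ij}=z_{ij}(\tilde\theta,\tilde\lambda)$ and $\tilde p_{ij}=P^{\tilde Q}(\tilde z_{ij})$.

*Correction.* Let $\mathcal D$ be the space of perturbations $\delta=(\vartheta,u_1,\dots,u_n,f)$ with $\vartheta\in\mathbb R^{\dim\theta}$, $u_i\in\mathbb R^2$, $\sum_iu_i=0$ and $f\in\mathcal F$. The index moves by $\Delta_{ij}=z_{ij}(\vartheta,u)$. The linear and quadratic terms in $\delta$ of $(P^{\tilde Q}+f)(\tilde z_{ij}+\Delta_{ij})$ are

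$$
\begin{aligned}
J_{ij}\delta&=\nabla P^{\tilde Q}(\tilde z_{ij})\Delta_{ij}+f(\tilde z_{ij}),\\
H_{ij}[\delta,\delta]&=\tfrac12\nabla^2P^{\tilde Q}(\tilde z_{ij})[\Delta_{ij},\Delta_{ij}]+\nabla f(\tilde z_{ij})\Delta_{ij}.
\end{aligned}
$$

Fix a basis of $\mathcal D$, so that each of the four components of $H_{ij}$ is a symmetric matrix. Let $E$ be the second fold and $W_{ij}=\operatorname{diag}(\tilde p_{ij})^{-1}$. For an array $h=(h_{ij})$, define

$$
\mathcal I=\sum_{E}J_{ij}^\top W_{ij}J_{ij},\qquad Th=\mathcal I^{-1}\sum_EJ_{ij}^\top W_{ij}h_{ij}.
$$

With the trace taken componentwise, set

$$
\hat\delta=T(Y-\tilde p),\qquad \hat h_{ij}=H_{ij}[\hat\delta,\hat\delta]-\operatorname{tr}(H_{ij}\mathcal I^{-1}),\qquad \hat\theta^{(1)}=\tilde\theta+[\hat\delta-T\hat h]_\theta .\tag{3.1}
$$

If an inverse does not exist, put $\hat\theta^{(1)}=\tilde\theta$. Exchange the folds to obtain $\hat\theta^{(2)}$, and let $\hat\theta$ be the average of the two. Let $\hat{\mathcal V}$ be $N/4$ times the sum of the two matrices $[\mathcal I^{-1}]_{\theta\theta}$.

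The correction is of the second-order type developed by Robins, Li, Tchetgen, and van der Vaart (2008) and Bonhomme, Jochmans, and Weidner (2024). Its trace term parallels the partial-effect correction of Yan, Li, and Zhang (2026).

### 3.2 Sparse Networks

A link is less likely to be one-way, relative to its sender's and receiver's propensities, when the pair is close to saturation. This makes degrees correlated across links, as Park and Newman (2003) observed for simple graphs. Pair effects multiply that correlation and the number of mutual links by the same factor,

$$
\chi=\mathbb E\,e^{2\mu}/(\mathbb E\,e^\mu)^2 .
$$

To first order, reciprocity affects only the number of mutual links.

Let $o_{ij}=g_{ij}(1-g_{ji})$ indicate a one-way link, and let $n_1=\sum_{i\ne j}o_{ij}$. The vector $k_{ij}=\sum_{l\ne i,j}(o_{il},o_{li})^\top$ counts the other one-way links that $i$ sends and receives. Write $\operatorname{av}$ and $\operatorname{cov}$ for sample means and covariances over the $n_1$ ordered pairs with $o_{ij}=1$. Define

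$$
\hat\Gamma=\operatorname{cov}(k_{ij},k_{ji}),\quad
\hat\Sigma_1=\operatorname{cov}(k_{ij})-\operatorname{diag}(\operatorname{av}k_{ij}),\quad
\hat\Sigma_2=\operatorname{cov}(k_{ji})-\operatorname{diag}(\operatorname{av}k_{ji}).
$$

Let $\mathsf J$ be the $2\times2$ matrix that exchanges coordinates, and let $\bar k$ be the second coordinate of $\operatorname{av}k_{ij}$. The estimator is

$$
\hat\chi=-\frac{n_1}{2}\operatorname{tr}\big(\hat\Sigma_1^{-1}\hat\Gamma\hat\Sigma_2^{-1}\mathsf J\big),\qquad
\hat\rho_{\mathrm S}=\ln\frac{\sum_{i\ne j}g_{ij}g_{ji}}{\bar k^2\,\hat\chi},\tag{3.2}
$$

with $\hat\rho_{\mathrm S}=0$ when the expression is undefined.

## 4. Identification and Asymptotic Theory

### 4.1 Notation and Assumptions

Agent $i$ has type $\xi_i=(x_i,\lambda_{0i})$, which may depend on $n$. Only $x_i$ is observed. A prime marks the second agent in a pair. The letter $C$ denotes a constant, and $\ell_n$ a constant times a power of $\ln n$. Both may change between occurrences.

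**Assumption 4.1 (Types and covariates).**

1. The types lie in $\Xi=\mathcal X\times\Lambda$. The set $\mathcal X$ is a compact subset of a Euclidean space, and $\Lambda\subset\Lambda_*$ is an unknown product of two nondegenerate compact intervals. Also $\theta_0\in\Theta$.
2. $X_{ij}=X(x_i,x_j)$ and $Z_{ij}=Z(x_i,x_j)$ for Lipschitz functions $X$ and $Z$, with $Z$ symmetric.
3. No nontrivial linear combination of the components of $X$ is a function of $x$ plus a function of $x'$. The components of $Z$ are linearly independent.

Let $m$ be the product of a distribution $m_{\mathcal X}$ on $\mathcal X$ and the uniform distribution on $\Lambda$. For a covariate pair $\mathbf x=(x,x')$, let $U_{\mathbf x}$ be the open set of values of $(S,D)$ attained at $\theta_0$ with $\lambda,\lambda'\in\operatorname{int}\Lambda$ and $a\ne b$.

**Assumption 4.2 (Design).** There are constants $M$ and $\kappa\in(0,1/5]$ such that:

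1. Every ball of radius $r\le1$ centered in $\mathcal X$ has $m_{\mathcal X}$-measure at least $r^M/M$.
2. For each large $n$ there is a random pair $(I,\xi)$ such that $I$ is uniform on $\{1,\dots,n\}$, $\xi$ has an $m$-density in $[1/M,M]$, and $|\xi-\xi_I|\le Mn^{-\kappa}$.
3. The graph on $\mathcal X^2$ that joins two covariate pairs when their sets $U_{\mathbf x}$ intersect is connected.

Condition 2 says that the types fill $\Xi$. Suppose that $\mathcal X$ is a finite set times a box, and that the types are drawn independently from a density bounded above and away from zero. Then the condition holds almost surely for small $\kappa$: take $\xi$ uniform on the grid cell of side about $n^{-\kappa}$ containing $\xi_I$, and apply Chernoff's bound to the cell counts. Fixed effects may therefore be correlated with covariates.

Condition 3 is automatic when $\mathcal X$ is connected. For discrete covariates it asks that the index ranges overlap. The assumptions allow all covariates to be symmetric and to enter both utilities. They also cover the model with no $X$ and $Z=1$.

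### 4.2 Identification

**Theorem 1.** *Suppose Assumption 4.1 holds. Let $\theta^*$, $Q^*\in\mathcal Q$ and an arbitrary assignment of fixed effects $\lambda^*:\Xi\to\mathbb R^2$ reproduce the true dyad probabilities for all pairs of types. Then $\theta^*=\theta_0$. Moreover, $\lambda^*(x,\lambda)=\lambda+v$ for a constant $v\in\mathbb R^2$, and $Q^*$ is $Q_0$ shifted by $-(v_1+v_2)$.*

The next result shows that neither the common distribution of the pair effects nor the continuous variation in the fixed effects can simply be dropped.

**Proposition 4.1.** *Consider the model with no $X$ and $Z=1$.*

1. *If the distribution of $\mu_{ij}$ may vary freely across dyads, every $\rho<\rho_0$ is observationally equivalent to $\rho_0$.*
2. *Suppose the fixed effects take finitely many values, $S^2<4D$ for all pairs of these values, and $Q_0$ is a distribution on $\mathbb R$ with infinite support. Then every $\rho$ near $\rho_0$ is observationally equivalent to $\rho_0$, with a common $Q$ and the same fixed effects.*

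The inequality $S^2<4D$ holds, for example, when $\alpha_i=\gamma_i$ and $\rho_0>0$. The neighborhood in part 2 depends on the set of values, so there is no conflict with consistency under Assumption 4.2. Grouped fixed effects remove the incidental parameter problem, but here they can also remove the identifying variation.

### 4.3 Large-Sample Properties

Let $\|f\|$ be the $L^2(m\otimes m)$ norm of $f$ evaluated at the true index of a pair of types. Give $\mathcal D$ the norm

$$
\|\delta\|^2=|\vartheta|^2+\|u\|_n^2+\|f\|^2,\qquad \|u\|_n^2=n^{-1}\textstyle\sum_i|u_i|^2 .
$$

Let $J^0$ and $W^0$ be $J$ and $W$ evaluated at the truth, and put $\mathcal I_0=\sum_{i<j}J_{ij}^{0\top}W^0_{ij}J^0_{ij}$.

**Lemma 4.1.** *Suppose Assumptions 4.1 and 4.2 hold. For all large $n$ and all $\delta\in\mathcal D$,*

$$
C^{-1}N\|\delta\|^2\le\delta^\top\mathcal I_0\delta\le CN\|\delta\|^2 .
$$

Recovering $Q_0$ is an ill-posed deconvolution problem. The lemma shows that this ill-posedness does not reach $\theta$ or the fixed effects.

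**Theorem 2.** *Suppose Assumptions 4.1 and 4.2 hold. The eigenvalues of $\mathcal V_n=N[\mathcal I_0^{-1}]_{\theta\theta}$ are bounded above and away from zero, $\hat{\mathcal V}-\mathcal V_n\to0$ in probability, and*

$$
\sqrt N\,\hat{\mathcal V}^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I).
$$

The theorem places no smoothness or tail condition on $Q_0$, and it allows $Q_0$ to be degenerate. A Wald test of $\rho=0$ is therefore asymptotically valid whether or not affinity is present.

### 4.4 The Sparsity Threshold

We now drop the covariates and let

$$
z_{ij}=(\ln q+\alpha_i+\gamma_j,\;\ln q+\alpha_j+\gamma_i,\;\rho),\qquad q=q_n\to0 .
$$

Expected degrees are of order $d=nq$. For a large constant $M$, let $\mathcal P_n$ be the class of models in which:

- $|\rho|$, $|\alpha_i|$ and $|\gamma_i|$ are at most $M$;
- $Q$ is supported on $[-M,M]$;
- the sample covariance matrix of $(e^{\alpha_i},e^{\gamma_i})$ has eigenvalues at least $1/M$.

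**Theorem 3.**

1. *For all large $n$ and every estimator $\hat\rho$, even one that knows the fixed effects,*
$$
\sup_{\mathcal P_n}\Pr\Big(|\hat\rho-\rho|\ge C^{-1}\min\{1,(n/d^3)^{1/2}\}\Big)\ge\tfrac14 .
$$
2. *Suppose $d^3/n\to0$. For each $\rho_0>0$ there is a two-point distribution $Q$ such that, for any uniformly bounded fixed effects, the networks generated by $(\rho_0,\text{ no pair effect})$ and by $(0,Q)$ are at total variation distance $o(1)$.*
3. *Suppose $d^3/n\to\infty$. Then, uniformly over $\mathcal P_n$,*
$$
\hat\rho_{\mathrm S}-\rho=O_P\big((n/d^3)^{1/2}+d/n\big).
$$

A uniformly consistent estimator thus exists if and only if $d/n^{1/3}\to\infty$. In that case the bounds match for $d\le n^{3/5}$. In the parametrization $q=n^{-2\tau}$ of Yan, Li, and Zhang (2026), the threshold is $\tau=1/3$.

## 5. Concluding Remarks

Sender and receiver effects are usually treated as an obstacle to inference. When pairs have unobserved affinities, they also provide the variation that identifies reciprocity. In dense networks, robustness to affinity costs nothing in the rate of convergence. In sparse networks, it raises the required average degree from $d\to\infty$ to $d\gg n^{1/3}$.

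The results rely on logistic transitory shocks, additive fixed effects, and a symmetric pair effect whose distribution does not depend on agents' types. The pilot in Section 3.1 solves a nonconvex problem, and we have not studied its computation or finite-sample performance. The exact minimax rate for $n^{3/5}\ll d\ll n$ and sparse estimation with covariates remain open.

## Appendix A. Proofs of Main Results

**Proof of Proposition 2.1.** By linearity it suffices to treat $\pi(\cdot\,;\mu)$. Equation (2.1) gives $\mathcal L_0\pi=0$. Both derivatives in $\mathcal L_1\pi$ equal the conditional covariance of the two links, which is

$$
\pi_{00}\pi_{11}-\pi_{10}\pi_{01}=(e^c-1)\pi_{10}\pi_{01}.
$$

Also $\partial_b\pi_{10}=-\pi_{10}(\pi_{01}+\pi_{11})$ and $\partial_a\pi_{01}=-\pi_{01}(\pi_{10}+\pi_{11})$. Together with $\mathcal L_0\pi=0$, these give $\mathcal R\pi=(e^a-e^b)\pi_{10}\pi_{01}$, and so $\mathcal L_2\pi=0$. Formula (2.2) follows from $P_{10}/P_{01}=e^{a-b}$. ∎

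We use four elementary facts about $P=P^Q$. Write $s=(a+b)/2$ and $t=(a-b)/2$. On $P$, $L$, $V$ and $\Phi$, letter subscripts denote derivatives.

- **(F1)** Derivatives of $\pi$ in $z$ are polynomials in $\pi$. Each derivative of $P^Q$ is therefore bounded uniformly in $Q$, and converges locally uniformly when $Q$ converges weakly.
- **(F2)** $P$ is real analytic. Indeed, if $a,b,c$ have imaginary parts below $1/3$ in absolute value, every term in the denominator of (2.1) has argument in $(-1,1)$. Thus $\pi$ is holomorphic there and bounded uniformly in $\mu$.
- **(F3)** If $Q(\mathbb R)>0$, the Jacobian of the two link probabilities in $(a,b)$ is a positive definite average of covariance matrices. On compact sets, $G=(P_a,P_b)$ therefore has a bounded left inverse, and $(a,b)\mapsto P$ is bi-Lipschitz.
- **(F4)** Put $L=P_{10}+P_{01}+2P_{11}$ and $V=P_{10}-P_{01}=\tanh(t)(P_{10}+P_{01})$. Then $V_s-L_t=2\mathcal L_1P=0$, and both derivatives vanish at $t=0$. If $Q(\mathbb R)>0$, then $L_s>0$. Also $V_s\not\equiv0$ for each $c$, because $V$ is nonzero for $t\ne0$ and vanishes as $s\to\infty$.

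**Proof of Theorem 1.** One-way links have positive probability, so $Q^*(\mathbb R)>0$. Fix $\mathbf x$, and mark quantities in the second structure with a star.

*Step 1. The indices are affinely related.* The identity $P_{10}/P_{01}=e^{2t}$ gives $t^*=t$. Since $L^*(s^*,t)=L(s,t)$ and $L_s^*>0$, the implicit function theorem gives $s^*=\Phi(s,t)$. The function $\Phi$ is smooth on the interior of the range of $(s,t)$, which is convex.

Put $\sigma=(\alpha+\gamma)/2$ and $\tau=(\alpha-\gamma)/2$. Up to constants, $s=\sigma+\sigma'$ and $t=\tau-\tau'$. Since $s^*$ is a function of $\lambda$ plus a function of $\lambda'$, its mixed derivatives vanish. Hence $\Phi_{ss}=\Phi_{st}=\Phi_{tt}=0$, so $\Phi=k_0+k_1s+k_2t$ with $k_1>0$. By (F2), in the coordinates $(s,t,c)$,

$$
P^*(k_0+k_1s+k_2t,\,t,\,c^*)=P(s,t,c)\qquad\text{for all }(s,t)\in\mathbb R^2 .
$$

*Step 2. Scale and reciprocity.* Differentiating the identity for $L$ in $t$ at $t=0$ gives $k_2L_s^*=0$, so $k_2=0$. By (F4),

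$$
V_s=L_t=L_t^*=V_s^*=V_s/k_1 ,
$$

so $k_1=1$. Formula (2.2) now gives $c^*=c$. As $\mathbf x$ was arbitrary, $\rho^*=\rho_0$.

*Step 3. The remaining parameters.* As $b\to-\infty$, $P_{10}$ tends to $\int_{\mathbb R}(1+e^{-a-\mu})^{-1}dQ$. The Fourier transform of the logistic density has no zeros, so this limit determines $Q$ on $\mathbb R$. The atom at $+\infty$ is the limit of $P_{11}$ as $s\to-\infty$. Thus $Q^*$ is $Q_0$ shifted by $-k_0$.

A nonzero finite measure on $\mathbb R$ is not invariant under a nonzero shift, so $k_0$ does not depend on $\mathbf x$. For all pairs of types, therefore,

$$
X(x,x')^\top(\beta^*-\beta_0)+\{\alpha^*(\xi)-\alpha\}+\{\gamma^*(\xi')-\gamma'\}=k_0 .
$$

Assumption 4.1(3) gives $\beta^*=\beta_0$. The two terms in braces are then constants that sum to $k_0$. ∎

**Proof of Proposition 4.1.** *Part 1.* Fix a dyad. Since $P_{00}P_{11}\ge e^{\rho_0}P_{10}P_{01}$, there are positive numbers $v_1<v_2$ with sum $P_{00}+P_{11}$ and product $e^\rho P_{10}P_{01}$, and $P_{00}$ lies between them. Thus $P$ is a mixture of $(v_1,P_{10},P_{01},v_2)$ and $(v_2,P_{10},P_{01},v_1)$. Each has the form $\pi(a,b,\rho;\mu)$ for some $\mu$.

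*Part 2.* List the distinct values $(S_l,D_l)$. Let $\varphi_\rho(y)$ collect the functions

$$
y^r/(1+S_ly+e^{\rho-\rho_0}D_ly^2),\qquad r=0,1 .
$$

The vector $\int\varphi_\rho\,dQ$ determines the law of the network. At $\rho_0$ the denominators are distinct irreducible quadratics with constant term one. By partial fractions, every nontrivial affine combination of the components is a nonzero rational function, and so has finitely many zeros.

Since $Q_0$ has infinite support, no supporting hyperplane of the curve $\varphi_{\rho_0}$ passes through $\int\varphi_{\rho_0}dQ_0$. This vector is therefore interior to the convex hull of finitely many points $\varphi_{\rho_0}(y_k)$. It remains in the convex hull of the points $\varphi_\rho(y_k)$ for $\rho$ near $\rho_0$. ∎

The next lemma records the properties of $\mathcal F$ that we need. Every $f\in\mathcal F$ has the form $(\phi_0,e^a\phi_1,e^b\phi_1,\phi_2)$, where the $\phi_r$ are polynomials in $(S,D)$ of degree at most $K$. Its entries sum to zero. Taking Taylor coefficients in Proposition 2.1 shows that $\mathcal L_0f=\mathcal L_1f=\mathcal L_2f=0$. Let $\mathcal Z$ be the set of true indices of pairs of types in $\Xi$.

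**Lemma A.1.** *Under Assumptions 4.1 and 4.2, the following hold for any fixed compact $\mathcal K\subset\mathbb R^3$.*

1. *For each $Q$ there is $f_Q\in\mathcal F$ such that $P^Q-\Pi_0-f_Q$ and its gradient are $O(n^{-10})$ on $\mathcal K$, uniformly in $Q$. The class $\{P^Q\}$ has a uniform $n^{-2}$-net on $\mathcal K$ of log-cardinality $O(\ln^3n)$.*
2. *Every $f\in\mathcal F$ and its first two derivatives are bounded by $\ell_n\|f\|$ within distance $K^{-4}$ of $\mathcal Z$.*

**Proof.** *Part 1.* Factor $1+Sy+Dy^2=(1+r_1y)(1+r_2y)$. For $z$ in a small complex neighborhood of $\mathcal K$, the $r_l$ stay in a compact subset of the open right half-plane. Choose $R$ so that $|1-r_l/R|\le\varrho<1$ there, and put $v=Ry/(1+Ry)\in[0,1]$.

Then $\pi$ is a quadratic in $v$ with bounded coefficients, divided by $\prod_l\{1-(1-r_l/R)v\}$. Its coefficient of $v^k$ is $O((k+1)\varrho^k)$. For $k\ge1$, this coefficient is a linear combination of $\Pi_1,\dots,\Pi_k$ with constant weights. Truncate at $K$, integrate over $Q$, and use Cauchy's estimate for the gradient. Discretizing the $K$ moments $\int v^kdQ$ gives the net.

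*Part 2.* Markov's inequality states that a polynomial $\psi$ of degree $K$ on an interval of length $l$ satisfies $\sup|d\psi/dx|\le2K^2l^{-1}\sup|\psi|$. For fixed $\mathbf x$, the pair $(A,B)=(e^a,e^b)$ ranges over a rectangle with sides bounded away from zero. Let $\phi$ be a polynomial in $(S,D)$ of degree at most $K$, and put $\psi(A,B)=\phi(A+B,e^cAB)$. Then

$$
\partial_A\psi-\partial_B\psi=e^c(B-A)\,\partial_D\phi ,
$$

and the left side is at most $CK^2\sup|\phi|$ in absolute value.

By Markov's inequality again, $|\partial_D\phi|$ exceeds half its maximum on a relative ball of radius $1/(CK^2)$ in the rectangle. That ball contains a point with $|A-B|\ge1/(CK^2)$. Hence $\sup|\partial_D\phi|\le CK^4\sup|\phi|$. The same bound holds for $\partial_S\phi=\partial_A\psi-e^cB\,\partial_D\phi$.

By iteration, derivatives of order $r$ are at most $(CK^4)^r\sup|\phi|$ on the image of $\mathcal Z$. Taylor's formula extends these bounds, up to a constant factor, to distance $CK^{-4}$. This proves the claim with $\sup_{\mathcal Z}|f|$ in place of $\|f\|$.

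Finally, the gradient bound shows that $|f|\ge\frac12\sup_{\mathcal Z}|f|$ on a ball of radius $1/\ell_n$ in $\Xi^2$. That ball has measure at least $1/\ell_n$, so $\sup_{\mathcal Z}|f|\le\ell_n\|f\|$. ∎

For an array $h$, write $\|h\|_N^2=N^{-1}\sum_{i\ne j}|h_{ij}|^2$. Reversing a dyad only exchanges its two middle coordinates.

**Proof of Lemma 4.1.** The entries of $p^0_{ij}$ are bounded away from zero, so it suffices to show that $\|J^0\delta\|_N\asymp\|\delta\|$. Write $P=P^{Q_0}$.

*Step 1. One covariate pair.* Fix $\mathbf x$, and let $\lambda,\lambda'$ be independent and uniform on $\Lambda$. Then $(a,b)$ is a constant plus $\varsigma=\lambda+\mathsf J\lambda'$. Let $h$ be an $\mathbb R^2$-valued square-integrable function of $\lambda$ plus such a function of $\lambda'$. For $h_3\in\mathbb R$ and $f\in\mathcal F$, we claim that

$$
|h_3|+\min_{k\in\mathbb R}\|h-k(1,1)\|_{L^2}\le C\epsilon,\qquad \epsilon:=\|Gh+P_ch_3+f\|_{L^2},\tag{A.1}
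$$

with $C$ independent of $\mathbf x$ and $K$.

By (F3), $h$ is within $C\epsilon$ of a function of $\varsigma$. Conditional expectation given $\varsigma$ is a Hilbert–Schmidt operator on functions of $\lambda$, and on functions of $\lambda'$. Its squared Hilbert–Schmidt norm is $\operatorname{area}(\Lambda+\mathsf J\Lambda)/\operatorname{area}(\Lambda)$.

On additive functions, the map $h\mapsto h-\mathbb E[h\mid\varsigma]$ is therefore an isometry minus a compact operator. It is thus bounded below on the orthogonal complement of its kernel. (Breiman and Friedman, 1985, use compactness in the same way.) A function of $\varsigma$ that is additive in $(\lambda,\lambda')$ has vanishing second distributional derivatives, so the kernel consists of affine functions of $\varsigma$. At a cost of $C\epsilon$, we may take $h$ to be affine in $(a,b)$.

Now $(h,h_3)$ lies in a space of dimension seven. Put $h_\pm=(h_1\pm h_2)/2$ and

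$$
F=Gh+P_ch_3=P_sh_++P_th_-+P_ch_3 .
$$

Let $\varphi$ be smooth and compactly supported in the interior of the range of $\varsigma$. Since $\mathcal L_rf=0$, integration by parts gives

$$
\Big|\int\varphi\,\mathcal L_rF\,d\varsigma\Big|\le C_\varphi\,\epsilon,\qquad r=0,1,2 .\tag{A.2}
$$

All three operators annihilate $P_s$, which is the derivative of $P$ along shifts of $Q_0$. Differentiating Proposition 2.1 also gives

$$
\mathcal L_0P_t=e^bP_{10}+e^aP_{01}>0,\qquad \mathcal L_0P_c=\mathcal L_1P_c=0,\qquad \mathcal L_2P_c=e^c\,\mathcal RP .
$$

Suppose the three functions $\mathcal L_rF$ vanish on an open set, and hence everywhere by (F2). The equation for $r=0$ gives $h_-=0$. With $h_+=k_0+k_1s+k_2t$, the equation for $r=1$ reads $k_1V_s-k_2L_s=0$. By (F4), first $k_2=0$ and then $k_1=0$. The equation for $r=2$ gives $h_3=0$.

Consequently, finitely many of the functionals in (A.2) have as their common kernel exactly the line $\{h=k(1,1),\,h_3=0\}$. They vanish on that line for every $\mathbf x$ and depend continuously on $\mathbf x$. Compactness of $\mathcal X^2$ proves (A.1).

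*Step 2. All covariate pairs.* Let $(\xi,u)$ be any random pair with $\xi\sim m$ and $u\in L^2(\mathbb R^2)$, and let $(\xi',u')$ be an independent copy. Let $\Delta$ be the index formed from $\vartheta,u,u'$ at covariates $(x,x')$. We claim that

$$
|\vartheta|+\|u-\mathbb Eu\|_{L^2}\le C\epsilon,\qquad \epsilon:=\|\nabla P\,\Delta+f\|_{L^2}.\tag{A.3}
$$

The contributions of $u-\mathbb E[u\mid\xi]$ and $u'-\mathbb E[u'\mid\xi']$ are orthogonal to each other and to all functions of $(\xi,\xi')$. By (F3), these residuals have norm at most $C\epsilon$. We may thus assume that $u$ is a function of $\xi$.

Integrating (A.1) over $\mathbf x$ gives a function $k(\mathbf x)$ with

$$
\|\Delta-k(\mathbf x)(1,1,0)\|_{L^2}\le C\epsilon .\tag{A.4}
$$

It follows that $\|kP_s+f\|_{L^2}\le C\epsilon$. The derivative $\partial_sP_{00}$ is negative, and $\psi=-f_{00}/\partial_sP_{00}$ depends only on $(S,D)$. Hence $\|k(\mathbf x)-\psi(S,D)\|_{L^2}\le C\epsilon$.

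Take any $\mathbf x$ and any point of $U_{\mathbf x}$. There are an open neighborhood $O$ of $\mathbf x$ and an open disc $U$ around that point such that the conditional density of $(S,D)$ is bounded below on $U$, uniformly over $O$. Integrating over $O\times U$ shows that $k$ on $O$ and $\psi$ on $U$ are within $C\epsilon$ of one constant in $L^2$.

Two such constants differ by at most $C\epsilon$ if their sets $O$ meet or their discs meet. By compactness and Assumption 4.2(3), finitely many pairs $(O,U)$ cover $\mathcal X^2$ and are connected through such meetings. So $k$ is within $C\epsilon$ of a constant.

By Assumption 4.1(3) and continuity, the $L^2$ distance from $X^\top\vartheta_\beta$ to the additive functions is at least $|\vartheta_\beta|/C$. The first coordinate of (A.4) therefore bounds $|\vartheta_\beta|$, and then $\|u-\mathbb Eu\|_{L^2}$. The third coordinate bounds $|\vartheta_\rho|$. This proves (A.3).

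*Step 3. The observed design.* Take $(I,\xi)$ from Assumption 4.2(2), and reweight it so that $\xi\sim m$. This changes $L^2$ norms by bounded factors. Apply (A.3) with $u=u_I$. Since $\sum_iu_i=0$, we obtain $|\vartheta|+\|u\|_n\le C\epsilon$, and then $\|f\|\le C\epsilon$. The reverse bound $\epsilon\le C\|\delta\|$ is immediate.

By Lemma A.1(2), replacing $(\xi,\xi')$ with $(\xi_I,\xi_{I'})$ changes $\epsilon$ by at most $\ell_nn^{-\kappa}\|\delta\|$. Removing the event $I=I'$ changes it by at most $\ell_nn^{-1/2}\|\delta\|$. Hence $\|J^0\delta\|_N\asymp\|\delta\|$. ∎

For the analysis, we translate the pilot fixed effects and shift $\tilde Q$ so that $\sum_i(\tilde\lambda_i-\lambda_{0i})=0$. A shift multiplies each $\Pi_k$ by a constant, so it changes neither $\hat\theta$ nor $\hat{\mathcal V}$. Take $\mathcal K$ to be a ball containing all indices that occur, and put

$$
\delta_*=(\theta_0-\tilde\theta,\;\lambda_0-\tilde\lambda,\;f_{Q_0}-f_{\tilde Q}),\qquad r_n=(\ln n/n)^{1/2}.
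$$

**Lemma A.2.** *Under Assumptions 4.1 and 4.2, $\tilde Q\to Q_0$ weakly in probability. With probability approaching one, $\|\delta_*\|\le Cr_n$ and $\max_i|\tilde\lambda_i-\lambda_{0i}|\le Cn^{-\kappa}$.*

**Proof.** *Step 1. Fitted probabilities.* By Lemma A.1(1), the candidate arrays $p$ have a uniform $Cn^{-2}$-net of log-cardinality $O(n\ln n)$. For a fixed $p$, put $A=\sum_{i<j}|p_{ij}-p^0_{ij}|^2$. The pilot criterion at $p$ minus its value at $p^0$ is a sum of independent bounded terms, with mean $A/2$ and variance at most $CA$. By Bernstein's inequality, it is below $A/4$ with probability at most $e^{-A/C}$. A union bound gives $\|\tilde p-p^0\|_N\le Cr_n$ with probability approaching one.

*Step 2. Consistency.* Take any sequence of outcomes satisfying this bound. Pass to a subsequence along which $\tilde\theta$, $\tilde Q$ and the empirical distribution of $(\xi_i,\tilde\lambda_i)$ converge. By Assumption 4.2, the compact support of the limit projects onto $\Xi$. By continuity, the limiting fitted and true probabilities agree for all pairs of points in that support.

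Theorem 1 applies to every selection $\lambda^*$ from the support, so every selection is a translation. Since a selection can be altered at a single point, the support is the graph of one translation. Our centering makes that translation zero. Thus $\tilde\theta\to\theta_0$, $\tilde Q\to Q_0$ and $\|\tilde\lambda-\lambda_0\|_n\to0$ in probability.

*Step 3. Individual agents.* Put $\psi=P^{\tilde Q}-P^{Q_0}$ and

$$
\eta=r_n+|\tilde\theta-\theta_0|+\|\tilde\lambda-\lambda_0\|_n+\sup_{\mathcal Z}(|\psi|+|\nabla\psi|)=o_P(1).
$$

Let $R_i(l)$ be $2/n$ times the part of the pilot criterion that involves agent $i$, evaluated at the pilot with $\tilde\lambda_i$ replaced by $l$. Here $l$ ranges over a fixed compact set.

Replacing $\tilde\theta$ and the other fixed effects by their true values changes $R_i(l)$ by $O(\eta)$. Next replace $\tilde Q$ by $Q_0$. By (F1) and a Taylor expansion of $\psi$ at $z^0_{ij}$, this changes it by $O(\eta)+o_P(1)|l-\lambda_{0i}|^2$. The resulting function is within $Cr_n$ of its mean, uniformly in $i$ and $l$, by Hoeffding's inequality and a net in $l$. By (F3), that mean is a constant plus a term of exact order $|l-\lambda_{0i}|^2$.

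The fitted value $\tilde\lambda_k$ of any other agent is feasible for agent $i$, so $R_i(\tilde\lambda_i)\le R_i(\tilde\lambda_k)$. With probability approaching one, for all $i$ and $k$,

$$
|\tilde\lambda_i-\lambda_{0i}|^2\le C\big(|\tilde\lambda_k-\lambda_{0i}|^2+\eta\big).
$$

Let $r=\sqrt\eta+2Mn^{-\kappa}$. By Assumption 4.2(2), at least $r^2n/C$ agents have $|\lambda_{0k}-\lambda_{0i}|\le r$. One of them has $|\tilde\lambda_k-\lambda_{0k}|\le C\eta/r$. Therefore

$$
\max_i|\tilde\lambda_i-\lambda_{0i}|\le C(\sqrt\eta+n^{-\kappa}).\tag{A.5}
$$

*Step 4. Rates.* The right side of (A.5) is $o_P(1)$. By (F1) and Lemma A.1(1),

$$
\|p^0-\tilde p-J^0\delta_*\|_N\le o_P(1)\|\delta_*\|+Cn^{-10}.
$$

Step 1 and Lemma 4.1 give $\|\delta_*\|\le Cr_n$. Lemma A.1 then gives $\eta\le\ell_nr_n$. Since $\kappa\le1/5$, (A.5) completes the proof. ∎

**Proof of Theorem 2.** The eigenvalue bounds follow from Lemma 4.1. We use an orthonormal basis of $\mathcal D$, whose dimension is $O(n)$.

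*Step 1. Information on one fold.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $k\times k$ matrices have norms at most $R$ and their sum has mean $I$, then the sum is within $x\in(0,1)$ of $I$ in operator norm with probability at least $1-2ke^{-x^2/(3R)}$.

Since $|J^0_{ij}\delta|^2\le Cn\|\delta\|^2$, the bound applies to the random fold with $R=C/n$, after normalization by $\mathcal I_0/2$. Lemmas A.1 and A.2 give

$$
\sup_{\|\delta\|=1}\|(J-J^0)\delta\|_N=o_P(1),\qquad \max_{i,j}|\tilde p_{ij}-p^0_{ij}|\le Cn^{-\kappa}.
$$

Thus $\|\mathcal I-\mathcal I_0/2\|=o_P(N)$, which proves $\hat{\mathcal V}-\mathcal V_n=o_P(1)$. With probability approaching one, we also have $\|\mathcal I^{-1}\|\le C/N$ and $\|Th\|\le C\|h\|_N$, and every agent has at least $n/3$ dyads in $E$.

From now on, condition on the split and the pilot fold, and work on these events and those of Lemma A.2.

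*Step 2. The weights.* Fix a unit vector $v\in\mathbb R^{\dim\theta}$. Put $\zeta=N\mathcal I^{-1}(v,0,0)$ and $\omega_{ij}=W_{ij}J_{ij}\zeta$. Then $\|\zeta\|\le C$, and

$$
v^\top[Th]_\theta=N^{-1}\sum_E\omega_{ij}^\top h_{ij},\qquad N^{-1}\sum_E\omega_{ij}^\top J_{ij}\delta=v^\top\vartheta .
$$

In the second identity take $\vartheta=0$, $f=0$ and $u_k=(\mathbf 1\{k=i\}-1/n)\,l$ for a unit vector $l$. With $G_{ij}$ denoting $G$ at the pilot, this gives

$$
\Big|\sum_{j:\,ij\in E}G_{ij}^\top\omega_{ij}\Big|\le Cn .
$$

If $\zeta_i$ is the component of $\zeta$ for agent $i$, then $\omega_{ij}=W_{ij}G_{ij}\zeta_i+O(|\zeta_j|+\ell_n)$. Since $\sum_j|\zeta_j|\le Cn$, (F3) yields $\max_i|\zeta_i|\le\ell_n$. Hence $\max|\omega_{ij}|\le\ell_n$.

By Lemma A.1(2), the symmetric form $\mathcal B[\delta,\delta]=v^\top[TH[\delta,\delta]]_\theta$ therefore has operator norm at most $\ell_n$.

*Step 3. Expansion.* With $\Delta_{ij}$ evaluated at $\delta_*$, Taylor's formula and Lemmas A.1 and A.2 give

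$$
p^0_{ij}-\tilde p_{ij}=J_{ij}\delta_*+H_{ij}[\delta_*,\delta_*]+O\big(n^{-\kappa}|\Delta_{ij}|^2+n^{-10}\big).
$$

Let $\varepsilon=Y-p^0$. Since $TJ$ is the identity,

$$
\|\hat\delta-\delta_*-T\varepsilon\|\le Cn^{-\kappa}r_n\tag{A.6}
$$

and

$$
v^\top(\hat\theta^{(1)}-\theta_0)=v^\top[T\varepsilon]_\theta+\mathcal B[\delta_*,\delta_*]-\mathcal B[\hat\delta,\hat\delta]+\operatorname{tr}(\mathcal B\mathcal I^{-1})+O(\ell_nn^{-1-\kappa}).\tag{A.7}
$$

*Step 4. The quadratic terms cancel.* The entries of $J_{ij}\delta$ sum to zero, and

$$
\operatorname{Var}(\varepsilon_{ij})=W_{ij}^{-1}-\tilde p_{ij}\tilde p_{ij}^\top+O(n^{-\kappa}).
$$

Hence $\|\operatorname{Var}(T\varepsilon)-\mathcal I^{-1}\|\le Cn^{-\kappa}/N$. It follows that $\mathbb E\|T\varepsilon\|^2=O(1/n)$ and

$$
\mathbb E\,\mathcal B[T\varepsilon,T\varepsilon]=\operatorname{tr}(\mathcal B\mathcal I^{-1})+O(\ell_nn^{-1-\kappa}).
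$$

As a quadratic form in $\varepsilon$, $\mathcal B[T\varepsilon,T\varepsilon]$ has rank $O(n)$ and operator norm at most $\ell_n/N$. The blocks $\varepsilon_{ij}$ are independent, centered and bounded, so its variance is at most a constant times its squared Frobenius norm. This is at most $\ell_nn^{-3}$.

The cross term $\mathcal B[\delta_*,T\varepsilon]$ has mean zero and variance at most $\ell_nr_n^2/N$. By (A.6), the three terms involving $\mathcal B$ in (A.7) therefore sum to $o_P(1/n)$.

*Step 5. Limit distribution.* Define the nonrandom weights $\omega^0_{ij}=NW^0_{ij}J^0_{ij}\mathcal I_0^{-1}(v,0,0)$. Step 1 gives $\|\omega-2\omega^0\|_N=o_P(1)$. A conditional variance bound then allows us to replace $\omega$ by $2\omega^0$ in the leading term of (A.7). Averaging over the two folds gives, unconditionally,

$$
v^\top(\hat\theta-\theta_0)=N^{-1}\sum_{i<j}\omega_{ij}^{0\top}\varepsilon_{ij}+o_P(1/n).
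$$

The leading term has variance $v^\top\mathcal V_nv/N$. Since $\max|\omega^0_{ij}|\le C\sqrt n=o(\sqrt N)$, Lindeberg's condition holds. The Cramér–Wold device, applied along subsequences on which $\mathcal V_n$ converges, completes the proof. ∎

**Proof of Theorem 3.** *Parts 1 and 2.* Hold the fixed effects constant. For $x$ in a bounded subset of $[0,\infty)$, let $y=e^\mu$ have mean one and support in $\{1/2,\,1+2x\}$. Its variance is $x$. Put $\rho_x=\rho_0-\ln(1+x)$, so that $D_x=D_0/(1+x)$. The value $x=0$ gives the model without pair effects.

In (2.1), $\partial_y^2\pi_{10}=O(q^2)$ and $\partial_x\pi_{10}=O(q^3)$. Hence $P_{10}$ differs from its value at $x=0$ by $O(xq^2)$, and so does $P_{01}$.

Next write $\pi_{11}=D_xy^2-\psi_x(y)$. Both $\partial_y^2\psi_x$ and $\partial_x\psi_x$ are $O(q^3)$, while $\mathbb E\,D_xy^2=D_0$. So $P_{11}$ changes by $O(xq^3)$, and $P_{00}$ by $O(xq^2)$.

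The four probabilities have orders $1,q,q,q^2$. The chi-square divergence per dyad is thus $O(x^2q^3)$, and the Kullback–Leibler divergence between the two networks is at most

$$
Cx^2n^2q^3=Cx^2d^3/n .
$$

For part 2, take $x=e^{\rho_0}-1$ and apply Pinsker's inequality. For part 1, take $\rho_0=0$ and let $x$ be a small multiple of $\min\{1,(n/d^3)^{1/2}\}$. The total variation distance is then at most $1/2$, and Le Cam's two-point bound gives the claim.

*Part 3.* Normalize $e^\mu$ to have mean one, and normalize $e^{\alpha_i}$ and $e^{\gamma_i}$ to have sample means one. Call the normalized pair $w_i=(w_{i1},w_{i2})^\top$. This changes $q$ by a bounded factor. Expanding (2.1) gives

$$
\begin{aligned}
\mathbb E\,o_{ij}&=q\,w_{i1}w_{j2}\{1-q\chi\,w_i^\top\mathsf Jw_j+O(q^2)\},\\
\mathbb E\,g_{ij}g_{ji}&=q^2e^\rho\chi\,w_{i1}w_{i2}w_{j1}w_{j2}\{1+O(q)\}.
\end{aligned}\tag{A.8}
$$

Put $\eta=(nd)^{-1/2}$, so that $\eta/q=(n/d^3)^{1/2}\to0$.

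*Step 1. Concentration.* The statistics $n_1$, $\bar k$, $\hat\Gamma$, $\hat\Sigma_1$ and $\hat\Sigma_2$ are built from sums of $o_{ij}$ times the entries of

$$
1,\quad k_{ij},\quad k_{ji},\quad k_{ij}k_{ji}^\top,\quad k_{ij}k_{ij}^\top-\operatorname{diag}k_{ij},\quad k_{ji}k_{ji}^\top-\operatorname{diag}k_{ji}.
$$

Each sum counts labeled copies of an oriented tree with $r\le3$ edges, and has mean of order $nd^r$. The fourth also counts triangles, whose expected number $O(d^3)$ is of relative order $1/n\le\eta$.

Two copies of a tree that share $l\ge1$ dyads share at least $l+1$ agents. Such pairs contribute at most $Cn^{2r+1-l}q^{2r-l}\le Cnd^{2r-1}$ to the variance. Each sum therefore equals its mean times $1+O_P(\eta)$.

*Step 2. Means.* The variables $o_{ij}$, $k_{ij}$ and $k_{ji}$ involve disjoint dyads and are independent. Moreover $\mathbb E\,k_{ij}=d\{\tilde w_i+O(1/n)\}$, where $\tilde w_i=w_i+O(q)$ does not depend on $j$. Up to $O_P(\eta)$, the matrix $d^{-2}\hat\Gamma$ is thus the covariance of $\tilde w_i$ and $\tilde w_j$ under weights proportional to $\mathbb E\,o_{ij}$. Including the terms $i=j$ costs $O(1/n)$.

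Under the product weights $w_{i1}w_{j2}/n^2$, this covariance is exactly zero. Center $\tilde w_i$ and $\tilde w_j$ at their means under these weights, and insert (A.8). This gives

$$
d^{-2}\hat\Gamma=-q\chi\,\Sigma_1\mathsf J\Sigma_2+O_P(q^2+\eta),
$$

where $\Sigma_r$ is the covariance matrix of $w_i$ under the weights $w_{ir}/n$. Both matrices are uniformly positive definite on $\mathcal P_n$.

In the same way, $d^{-2}\hat\Sigma_r=\Sigma_r+O_P(q+\eta)$ and $n_1=nd\{1+O_P(q+\eta)\}$. Since $\operatorname{tr}\mathsf J^2=2$, we obtain

$$
\hat\chi=\chi+O_P(q+\eta/q).
$$

*Step 3. Mutual links.* Let $\bar w=n^{-1}\sum_iw_{i1}w_{i2}$. The preceding steps give $\bar k=d\bar w\{1+O_P(q+\eta)\}$. By (A.8) and Chebyshev's inequality,

$$
\sum_{i\ne j}g_{ij}g_{ji}=d^2\bar w^2e^\rho\chi\{1+O_P(q+1/d)\}.
$$

Since $1/d\le\eta/q$ and $\chi\ge1$, substitution into (3.2) proves the claim. All constants depend only on $M$. ∎
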